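\documentclass[onecolumn,journal,draftclsnofoot,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\mb}{\overline{m}}

\begin{document}
\title{The Price of Partial Information in Relay Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sleep-wake cycling sensor network, a node holding a packet (the \emph{source}) must choose a relay as its neighbors wake up. We use the model of Naveen and Kumar. A random number of relays wake up independently and uniformly over a period, each offers an independent bounded reward from a common known distribution, and earlier offers can be recalled. Deciding at the wake-up instants, the source minimizes its expected delay subject to a lower bound on its expected reward. We ask how much delay can be saved by knowing more about the relays.
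We prove that \emph{not knowing the number of relays at most doubles the optimal delay}, for every prior on that number, every reward distribution and every feasible reward target. The factor $2$ is best possible. It is achieved by an explicit adaptive threshold rule with one parameter, and the prior is needed only to tune this parameter to a prescribed target. No constant factor is possible with a fixed threshold.
We then compare with a source that knows all the wake-up instants in advance. Knowing only the number of relays costs a factor of at most $1+1/\sqrt{2}$, which is again best possible. Knowing neither costs a worst-case factor between $2$ and $5/2$, and the factor tends to $1$ when the optimal delay is large compared with the mean wait for the first relay.
Finally, the factor $2$ does not compound along a route of bounded length whose neighborhoods are drawn afresh at each hop.
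\end{abstract}

\section{Introduction}
Consider a wireless sensor network whose nodes save energy by sleeping, and wake up periodically without coordinating with each other. A node that holds a packet has to wait for a neighbor to carry it onwards. Each neighbor that wakes up offers some reward, such as progress towards the sink, and a longer wait buys a better reward. The right trade-off depends on how many neighbors there are and on when they wake up. Since nodes fail and clocks drift, keeping this information up to date takes protocol overhead. We wish to know how much the information can be worth.

We study this question in the local problem of Naveen and Kumar \cite{NK11}. There are $N$ relays, which wake up independently and uniformly in $(0,T)$ and offer independent and identically distributed (iid) rewards. The source may forward to any relay that it has seen, and its expected reward must be at least $\gamma$. If the source has only a prior on $N$, it faces a partially observable Markov decision process (POMDP). If it is told $N$, it faces a completely observable one (COMDP).

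In the examples simulated in \cite{NK11}, a good POMDP policy has a delay within about $15\%$ of the COMDP optimum. It is not evident that the ratio is even bounded in general. A source that does not know the order of magnitude of $N$ does not know what one more observation will cost, and it can find out only by waiting. Indeed, we will see that the best fixed threshold can lose an arbitrarily large factor. Our question is the following. \emph{Over all priors, reward distributions and targets $\gamma$, how large can the ratio of the optimal POMDP delay to the optimal COMDP delay be?} The answer is $2$.

\subsection{Related Work}
\noindent
\emph{\textbf{Relay selection problems:}}
The case of known $N$ is solved in \cite{NK10}. For unknown $N$, \cite{NK11} (see also \cite{NK13}) gives inner and outer bounds on the optimum stopping set, derives a fixed threshold rule from a simplified model, and compares the resulting policies by simulation. Later work adds channel probing \cite{NK15} and competition between sources \cite{NKA}. We know of no bound in this literature on the ratio of the two optimal delays that holds for all priors.\\

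\noindent
\emph{\textbf{Search in a population of unknown size:}}
Starr \cite{Starr} studies optimal and adaptive rules for ending a search for prey with random capture times. Ferguson \cite{Ferguson} relates such models to the foraging literature, where optimal rules are computed for given priors \cite{Green} and the loss relative to an informed forager is called the penalty of ignorance \cite{OB}. The idea of stopping when the count of arrivals falls behind the elapsed time, which our policy uses, comes from this literature. There the payoff is additive over the captures. Here it is the best offer seen, so the value of one more arrival changes randomly during the search, and we seek a worst-case constant.\\

\noindent
\emph{\textbf{Asset selling and prophet inequalities:}}
With a known cost per offer, the classical selling rule compares that cost with the expected gain from one more offer \cite{Karlin,Weitzman}. Prophet inequalities compare the seller with someone who knows the \emph{values} of all offers. See \cite{HK} for iid offers, \cite{Allaart} for Poisson arrivals of known rate, and \cite{AGS} for a version with an unknown parameter. Schlag and Zapechelnyuk \cite{SZ} give worst-case ratios for search with recall when the offer distribution is unknown. Ankirchner and Thiel \cite{AT} learn an unknown arrival intensity over repeated searches. In our problem there is a single search, the informed source knows about the \emph{arrivals} only, and we compare delays at equal reward.

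\subsection{Our Contributions}
Let $D_U$, $D_C$ and $D_S$ be the optimal delays, at a common reward target, of a source that is \emph{uninformed}, that knows the \emph{count} $N$, and that knows the entire wake-up \emph{schedule}. Let $D_0$ be the mean wait for the first relay. The upper bounds below hold for every instance of the model in Section~\ref{sec:model}.
\begin{itemize}
\item We prove that $D_U\le 2D_C$, and that $2$ cannot be lowered (Theorem~\ref{thm:two}). The policy that achieves this compares an estimate of the time between wake-ups with the expected gain from one more relay. It keeps no belief state.
\item We prove that $D_C\le D_S+\sqrt{2D_0(D_S-D_0)}\le(1+1/\sqrt2)D_S$. The first bound is asymptotically attained at every value of $D_S/D_0$, so the constant is sharp (Theorem~\ref{thm:schedule}).
\item We prove that $D_U\le\frac52D_S$ and $D_U\le D_S+O(\sqrt{D_0D_S})$ (Theorem~\ref{thm:both}). The order of the last term is best possible. We do not determine the best constant in place of $\frac52$; it is at least $2$.
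\item We show that fixed thresholds have no constant-factor guarantee, and that the factor $2$ holds end to end on routes of bounded length with independently drawn neighborhoods (Section~\ref{sec:more}).
\end{itemize}
The longer proofs are outlined in the text and given in full in Appendices~\ref{app:unknown} and \ref{app:schedule}.

\section{System Model}
\label{sec:model}
The source receives a packet at time $0$. The number of relays $N$ has an arbitrary probability mass function $p_0$ on $\{1,\dots,K\}$. Given $N=n$, the wake-up instants $W_1<\dots<W_n$ are the order statistics of $n$ iid uniform points in $(0,T)$. We set $W_0=0$, $W_{n+1}=T$ and $U_k=W_k-W_{k-1}$.

The $k$th relay to wake up reveals a reward $R_k$. The rewards are iid with a known distribution $F$ on a bounded interval $[0,\overline R]$, and are independent of $N$ and of the wake-up instants. We do not require $F$ to have a density. The best reward so far, $B_k=\max\{R_1,\dots,R_k\}$, remains available. The expected gain from one more relay is $g(B_k)$, where
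\[
g(b)=\E[(R_1-b)^+].
\]
We write $\E_n$ for expectation given $N=n$, and $\E[X;A]$ for $\E[X\mathbf 1_A]$. Table~\ref{tab:notation} collects the main symbols.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\ \hline
$D_U,D_C,D_S$&Optimal delays under the three kinds of information\\ \hline
$D_0$&$\E[W_1]=\E[T/(N+1)]$\\ \hline
$\eta$, $a_k$&Lagrange multiplier, and $a_k=\eta g(B_k)$\\ \hline
$V_n(\pi,C)$&Payoff of $\pi$ given $N=n$, when delay is charged at rate $C$\\ \hline
$M_k$&Estimate of the time between wake-ups\\ \hline
$L$, $\mb$&$n+1$ and $\min\{m,n-1\}$\\ \hline
\end{tabular}
\caption{Main notation.}
\label{tab:notation}
\end{table}

\section{The Sequential Decision Problem}
\subsection{Policies and the Optimization Problem}
At each wake-up instant the source either stops and forwards to the best relay seen, or continues. If it continues at $W_N$, it forwards at time $T$. A policy $\pi$ thus determines a stopping stage $\sigma\in\{1,\dots,N+1\}$, a delay $D_\pi=W_\sigma$ and a reward $R_\pi=B_{\min\{\sigma,N\}}$.

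\begin{definition}
A policy may be designed using $p_0$, $F$ and $T$. Its decision at stage $k$ may depend on $R_1,\dots,R_k$, on an independent random seed, and on
\begin{itemize}
\item $W_1,\dots,W_k$, for the class $\Pi_U$ (the POMDP);
\item $N$ and $W_1,\dots,W_k$, for the class $\Pi_C$ (the COMDP);
\item $N$ and $W_1,\dots,W_N$, for the class $\Pi_S$.
\end{itemize}
For $X\in\{U,C,S\}$ and a target $\gamma$ with $\E[R_1]\le\gamma\le\E[B_N]$, let
\[
D_X=D_X(\gamma)=\inf\{\E[D_\pi]:\pi\in\Pi_X,\ \E[R_\pi]\ge\gamma\}.
\]
\end{definition}

Smaller targets are met by every policy, and larger ones by none. Clearly $D_0\le D_S\le D_C\le D_U$. A source that knows $N$ gains nothing by continuing at $W_N$, so in $\Pi_C$ and $\Pi_S$ we assume $\sigma\le N$.

\subsection{Payoffs}
Fix $\eta\ge0$ and let $a_k=\eta g(B_k)$. The sequence $a_1\ge a_2\ge\cdots\ge0$ is independent of $N$ and of the wake-up instants. Under any policy, $R_{k+1}$ is independent of the pair $(B_k,\mathbf 1_{\{\sigma>k\}})$. Summing the increments $B_{k+1}-B_k$ therefore gives, for the \emph{payoff} with delay charged at rate $C$,
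\begin{equation}
\label{eq:payoff}
V_n(\pi,C):=\E_n[\eta(R_\pi-R_1)-CD_\pi]
=\E_n\Big[\sum_{1\le k<\min\{\sigma,n\}}a_k-CW_\sigma\Big].
\end{equation}

\emph{Normalization:} Whenever $N=n$ is fixed, we measure time in units of $T/(n+1)$ and rescale $\eta$ accordingly. The period then has length $L:=n+1$, and $\E_n[U_k]=1$ for $1\le k\le L$. Also,
\[
\mu_k:=\E_n[U_{k+1}\mid W_1,\dots,W_k]=\frac{L-W_k}{L-k}.
\]
A payoff is converted back to the original units by multiplying it by $T/(n+1)$.

\subsection{An Adaptive Threshold Policy}
The simple policy of \cite{NK11} continues as long as $\eta g(B_k)$ exceeds a nominal time between wake-ups. We replace the nominal value by a pessimistic running estimate.

\begin{definition}
For $h\ge1$ and $\eta\in[0,\infty]$, the policy $\pi_{\eta,h}\in\Pi_U$ continues at stage $k$ if and only if
\begin{equation}
\label{eq:rule}
M_k:=\max_{1\le j\le k}\frac{W_j}{j+h-1}\ \le\ \eta g(B_k),
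\end{equation}
where $\infty\cdot0=0$. We write $\pi_\eta$ for $\pi_{\eta,1}$.
\end{definition}

The rule (\ref{eq:rule}) involves neither $p_0$ nor $K$, and is unaffected by the normalization. Values $h>1$ are used only in Theorem~\ref{thm:both}. Since $M_k$ is nondecreasing and $a_k$ is nonincreasing, the stopping stage of this policy satisfies
\begin{equation}
\label{eq:separable}
\{\sigma>k\}=\{M_k\le a_k\},\qquad 1\le k\le N.
\end{equation}
The next lemma takes us from payoffs back to the constrained problem.

\begin{lemma}
\label{lem:calibrate}
Fix $h$ and a target $\gamma$. There is an $\eta^*\in[0,\infty]$ with $\E[R_{\pi_{\eta^*,h}}]=\gamma$. If a number $d$ satisfies $\E[D_{\pi_{\eta,h}}-\eta R_{\pi_{\eta,h}}]\le d-\eta\gamma$ for all finite $\eta\ge0$, then $\E[D_{\pi_{\eta^*,h}}]\le d$ for any such $\eta^*$.
\end{lemma}
\begin{IEEEproof}
Given $N=n$, the expected reward is $\E[R_1]+\sum_{k<n}\E_n[g(B_k);M_k\le\eta g(B_k)]$. The variable $M_k$ is positive, has no atoms, and is independent of $B_k$. Hence the expected reward is continuous and nondecreasing in $\eta$, and runs from $\E[R_1]$ to $\E[B_N]$. For finite $\eta\le\eta^*$ it is at most $\gamma$, so the hypothesis gives $\E[D_{\pi_{\eta,h}}]\le d$. If $\eta^*=\infty$, apply monotone convergence.
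\end{IEEEproof}

\section{Known $N$: An Upper Bound on the COMDP Payoff}
A source that knows $N$ can tell when the remaining relays are crowded into a short interval. It can therefore pay less than one mean spacing per relay. We first bound this advantage. Let
\[
\rho=1+1/e,\qquad \theta=2/\rho=1.462\ldots
\]

\begin{lemma}
\label{lem:wald}
Let $W_1<\dots<W_n$ be uniform order statistics on $(0,\ell)$, where $n\ge0$. Let $\sigma\in\{0,\dots,n\}$ be a stopping time for this sequence, possibly using independent randomness. Then
$\frac{\ell}{n+1}\E[\sigma]\le\rho\,\E[W_\sigma]$.
\end{lemma}
\begin{IEEEproof}
We use induction on $n$, the case $n=0$ being trivial. Take $\ell=L$. By conditioning on the independent randomness we may assume $\sigma\ge1$. Given $W_1$, the other $n-1$ points are uniform on an interval of length $n\mu_1$. The induction hypothesis gives
\[
\rho\,\E[W_\sigma-W_1]\ge\E[\mu_1(\sigma-1)]\ge\E[\sigma]-1-n\E[(1-\mu_1)^+].
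\]
Since $\Prb(\mu_1\le x)=(nx/L)^n$ for $0\le x\le L/n$, we have $n\E[(1-\mu_1)^+]=(n/L)^L\le1/e$. Adding $\rho\,\E[W_1]=1+1/e$ completes the step.
\end{IEEEproof}

For $n\ge2$ put $y_0=L/n$, and define
\[
\omega(y)=\E_n[(y-\theta\mu_1)^+]=\int_0^y\min\Big\{1,\Big(\frac{t}{\theta y_0}\Big)^n\Big\}dt.
\]

\begin{lemma}
\label{lem:comdp}
For $n\ge2$ and $\pi\in\Pi_C$, we have $V_n(\pi,2)\le-2+\sum_{k=1}^{n-1}\E[\omega(a_k)]$.
\end{lemma}
\begin{IEEEproof}
Condition on $W_1$, the seed and all the rewards, and apply Lemma~\ref{lem:wald} to the remaining $n-1$ points. This gives $2\E_n[W_\sigma]\ge2+\theta\E_n[\mu_1(\sigma-1)]$. By (\ref{eq:payoff}),
\[
V_n(\pi,2)\le-2+\E_n\Big[\sum_{k<\sigma}(a_k-\theta\mu_1)\Big]\le-2+\sum_{k<n}\E_n[(a_k-\theta\mu_1)^+].
\]
The claim follows because $a_k$ and $\mu_1$ are independent.
\end{IEEEproof}

\section{Unknown $N$: The Factor of Two}
\label{sec:unknown}
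We now prove a lower bound of the same form for the adaptive policy. We fix $N=n$ in the analysis, although the policy does not know it.

\subsection{Decomposition into Levels}
For $y\ge0$ and $1\le m\le n$, write $\mb=\min\{m,n-1\}$ and define
\[
\varphi_k(y)=\E_n\big[y\mathbf 1_{\{k<n\}}-U_{k+1};\,M_k\le y\big],\qquad
\Phi_m(y)=\sum_{k=1}^m\varphi_k(y).
\]
Thus $\varphi_k(y)$ is the net gain from the decision at stage $k$ when $a_k=y$. The term $\varphi_n$ is a pure loss, incurred by waiting for a relay that does not exist. These functions vanish at $0$. They are continuous and piecewise polynomial, by (\ref{eq:explicit}) in Appendix~\ref{app:unknown}. Statements about derivatives exclude finitely many points.

\begin{lemma}[Levels]
\label{lem:levels}
Let $f$ be bounded and measurable, and let $r\ge0$ be integrable. Suppose that $\Phi_m'(y)\ge\mb f(y)-r(y)$ for all $1\le m\le n$ and $y>0$. Then
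\[
V_n(\pi_{\eta,h},1)\ge-1-\int_0^\infty r(y)\,dy+\sum_{k=1}^{n-1}\E\Big[\int_0^{a_k}f(y)\,dy\Big].
\]
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:payoff}), (\ref{eq:separable}) and independence, the payoff equals $-1+\E[\sum_{k\le n}\varphi_k(a_k)]$. Let $m(y)$ be the number of $k\le n$ with $a_k>y$. These indices are $1,\dots,m(y)$, so
\[
\sum_{k=1}^n\varphi_k(a_k)=\int_0^{a_1}\Phi_{m(y)}'(y)\,dy.
\]
Insert the hypothesis, and note that $\min\{m(y),n-1\}=\sum_{k<n}\mathbf 1_{\{a_k>y\}}$.
\end{IEEEproof}

\emph{Discussion of Lemma~\ref{lem:levels}:} The hypothesis does not involve the reward distribution. Moreover, the term $r$ is paid only once, however many relays there are. It will represent the cost of learning the wake-up rate.
\hfill$\blacksquare$

\subsection{Lower Bound on the Payoff}
Let $\xi(y)=\Prb(M_n>y\mid N=n)$.

\begin{lemma}
\label{lem:identity}
Let $n\ge1$, $h\ge1$ and $1\le m\le n$. Then
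\begin{enumerate}
\item $\Phi_m'(y)\ge(\mb+h)\Prb(M_m\le y\mid N=n)-h$ for $y>0$;
\item $\xi(y)\le\xi(x)e^{-h(y-x)}$ for $1\le x\le y$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The overshoot of the wake-up sequence over the line $(j+h-1)y$ has the same conditional mean as any later spacing. This yields an identity for $\Phi_m$, and the first part follows from it. The second part follows from the distribution of the first crossing. See Appendix~\ref{app:identity}.
\end{IEEEproof}

For $n\ge2$ put $c=1-1/n$, and define the continuous function
\begin{equation}
\label{eq:chi}
\chi(y)=\begin{cases}
(y/y_0)^{L}/n^2,&0\le y\le y_0,\\
(y-1)(1-ce^{y_0-y}),&y_0\le y\le2,\\
y-1-ce^{-c},&y\ge2.
\end{cases}
\end{equation}
The following is our main estimate.

\begin{lemma}[Slopes]
\label{lem:slopes}
Let $n\ge2$ and $h=1$. For $1\le m\le n$ and $y>0$,
\[
\Phi_m'(y)\ge\mb\,\chi'(y)-\big(1-(y/y_0)^n\big)^+.
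\]
\end{lemma}
\begin{IEEEproof}
For small $y$ we use Lemma~\ref{lem:identity}. For large $y$ we differentiate the exact formula for $\Phi_m$ and bound it term by term. See Appendix~\ref{app:slopes}.
\end{IEEEproof}

The subtracted term has integral $y_0n/L=1$. Lemmas~\ref{lem:levels} and \ref{lem:slopes} therefore give
\begin{equation}
\label{eq:lower}
V_n(\pi_\eta,1)\ge-2+\sum_{k=1}^{n-1}\E[\chi(a_k)],\qquad n\ge2.
\end{equation}

\emph{Discussion of Lemma~\ref{lem:slopes}:} Since $0\le\chi'\le1$ and $ce^{-c}\le1/e$, we have $\chi(y)\ge(y-\rho)^+$. So $\pi_\eta$ does at least as well as a source that pays two mean spacings for the first relay and $\rho$ for each later one. An informed source that is charged double pays two for the first relay and, on average over $W_1$, at least $2/\rho$ for each later one. Since $\rho^2<2$, the comparison favors $\pi_\eta$ when $a_k$ is large. The next lemma shows that it does so for every value of $a_k$.
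\hfill$\blacksquare$

\subsection{Comparison with the COMDP}
\begin{lemma}
\label{lem:compare}
For $n\ge2$ and $y\ge0$, we have $\chi(y)\ge\omega(y)$.
\end{lemma}
\begin{IEEEproof}
Write $v=y/y_0$. From (\ref{eq:chi}),
\begin{equation}
\label{eq:chiprime}
\chi'(y)=\frac{v^n}{n}\quad(y<y_0),\qquad
\chi'(y)=1-c(2-y)^+e^{y_0-y}\quad(y>y_0).
\end{equation}
Since $\theta>e^{1/e}\ge n^{1/n}$, we have $\theta^{-n}\le1/n$. Hence $\chi'\ge\omega'$ on $(0,y_0)$. On $(y_0,\theta y_0)$ the difference $\chi'-\omega'$ is concave, because $(2-y)^+e^{-y}$ and $y^n$ are convex. Its value at the left endpoint is $1-c^2-\theta^{-n}\ge(n-1)/n^2>0$. Beyond $\theta y_0$ we have $\omega'=1\ge\chi'$.

Thus $\chi-\omega$ is first nondecreasing and then nonincreasing. It starts at $0$. As $\omega(y)=y-\theta$ for large $y$, its final value is $\theta-1-ce^{-c}\ge\theta-\rho>0$.
\end{IEEEproof}

\begin{theorem}[Price of not knowing $N$]
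\label{thm:two}
For every $F$, every $n\ge1$, every finite $\eta\ge0$ and every $\pi\in\Pi_C$,
\begin{equation}
\label{eq:main}
\E_n[D_{\pi_\eta}-\eta R_{\pi_\eta}]\le\E_n[2D_\pi-\eta R_\pi].
\end{equation}
Consequently, under every prior, $\E[D_{\pi_\eta}]\le2D_C(\E[R_{\pi_\eta}])$ for all $\eta\in[0,\infty]$, and
\[
D_U(\gamma)\le2D_C(\gamma)\quad\text{for every target }\gamma.
\]
For each $F$ without atoms, the supremum of $D_U/D_C$ over priors and targets equals $2$, even with $K=2$.
\end{theorem}
\begin{IEEEproof}
If $n=1$, both rewards equal $R_1$, and $D_{\pi_\eta}\le T=2\E_1[W_1]$. If $n\ge2$, then (\ref{eq:lower}) and Lemmas~\ref{lem:compare} and \ref{lem:comdp} give $V_n(\pi_\eta,1)\ge V_n(\pi,2)$, which is (\ref{eq:main}). Now let $\pi\in\Pi_C$ meet the target $\gamma$. Average (\ref{eq:main}) over $p_0$ in the original units, apply Lemma~\ref{lem:calibrate} with $d=2\E[D_\pi]$, and take the infimum over $\pi$.

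For sharpness let $p_0(1)=1-\epsilon$, $p_0(2)=\epsilon$ and $\gamma=\E[B_N]$. Stopping at $W_N$ gives $D_C\le(1-\epsilon)T/2+2\epsilon T/3$. As $F$ has no atoms, $g(R_1)>0$ almost surely. A feasible policy in $\Pi_U$ must therefore continue at stage $1$ almost surely when $N=2$. Since $W_1$ has a positive density on $(0,T)$ for both values of $N$, the policy also does so when $N=1$. Hence $D_U\ge(1-\epsilon)T$. Let $\epsilon\to0$.
\end{IEEEproof}

\emph{Remark:} Allowing the uninformed source to forward between wake-ups, an extension raised in \cite{NK11}, would not improve the constant. In the example, forwarding before $T$ with only one relay seen risks missing a better second relay, and so violates the constraint.

\section{Known Wake-Up Instants: The Value of the Schedule}
\label{sec:schedule}
A source that knows the schedule can wait for bursts of wake-ups and avoid long gaps. We bound this advantage by a queueing formula. Let $0=\Gamma_0<\Gamma_1<\cdots$ have iid unit exponential increments, and let $Z(x)=\sup_{j\ge0}(jx-\Gamma_j)$. For $0\le x<1$, the variable $Z(x)$ is distributed as the stationary waiting time of an M/D/1 queue with arrival rate $1$ and service time $x$. The Pollaczek--Khinchine formulas \cite{Asmussen} state that
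\begin{equation}
\label{eq:PK}
\E[Z(x)]=\frac{x^2}{2(1-x)},\qquad \Prb(Z(x)>0)=x.
\end{equation}

The normalized spacings can be realized as $U_i=L(\Gamma_i-\Gamma_{i-1})/\Gamma_L$, and this vector is independent of $\Gamma_L$. Hence $\E[\Gamma_i-\Gamma_{i-1}\mid U_1,\dots,U_L]=U_i$. By Jensen's inequality, for any constants $A_0,\dots,A_{n-1}$,
\begin{equation}
\label{eq:jensen}
\E_n\Big[\max_{0\le j<n}\{A_j-(W_{j+1}-W_1)\}\Big]\le\E\Big[\max_{0\le j<n}\{A_j-\Gamma_j\}\Big].
\end{equation}

\subsection{Comparison with Known $N$}
\begin{lemma}
\label{lem:count}
Let $\pi\in\Pi_S$ have stopping stage $\sigma$, and define $z\ge0$ by $\E[D_\pi]=D_0(1+z^2/2)$. Then
\[
\Lambda_\pi:=\E\Big[\frac{(\sigma-1)T}{N+1}\Big]\le D_0\Big(z+\frac{z^2}{2}\Big).
\]
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:jensen}) with $A_j=jx$, we have $\E_n[x(\sigma-1)-(W_\sigma-W_1)]\le\E[Z(x)]$. Converting to the original units and averaging over $n$ gives
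\[
x\Lambda_\pi\le D_0\Big(\frac{z^2}{2}+\frac{x^2}{2(1-x)}\Big).
\]
If $z>0$, take $x=z/(1+z)$. If $z=0$, then $\sigma=1$ almost surely.
\end{IEEEproof}

\begin{theorem}[Price of not knowing the schedule]
\label{thm:schedule}
For every $F$, every prior and every target,
\[
D_C\le D_S+\sqrt{2D_0(D_S-D_0)}\le\Big(1+\frac1{\sqrt2}\Big)D_S.
\]
For every $z>0$ there is a sequence of instances, with deterministic $N\to\infty$, along which $D_S/D_0\to1+z^2/2$ and $D_C/D_0\to1+z+z^2/2$. In particular, taking $z=\sqrt2$, the constant $1+1/\sqrt2$ is best possible.
\end{theorem}
\begin{IEEEproof}
Let $\pi\in\Pi_S$ be feasible. A source that knows $N$ can draw an independent copy of the schedule, and run $\pi$ on this copy with the true rewards. Its expected reward is that of $\pi$. Given $N$, its stopping stage is independent of the true schedule. Its expected delay is therefore
\[
D_0+\Lambda_\pi\le\E[D_\pi]+zD_0=\E[D_\pi]+\sqrt{2D_0(\E[D_\pi]-D_0)},
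\]
with $z$ as in Lemma~\ref{lem:count}. Taking the infimum over $\pi$ proves the first inequality. The second follows from $\sqrt2\,z\le1+z^2/2$. The extremal instances have rare large rewards, and are constructed in Appendix~\ref{app:tight}.
\end{IEEEproof}

\subsection{Comparison with Unknown $N$}
Theorems~\ref{thm:two} and \ref{thm:schedule} together give $D_U\le(2+\sqrt2)D_S$. A direct comparison does better.

\begin{lemma}
\label{lem:fivehalves}
For $n\ge2$ and $\pi\in\Pi_S$, we have $V_n(\pi,\frac52)\le-2+\sum_{k=1}^{n-1}\E[\chi(a_k)]$.
\end{lemma}
\begin{IEEEproof}
We cut each $a_k$ at the level $2/\sqrt3$. The first formula in (\ref{eq:PK}) bounds the gain from the parts below this level, and the second bounds the gain from the parts above it. See Appendix~\ref{app:fivehalves}.
\end{IEEEproof}

\begin{theorem}[Price of knowing neither]
\label{thm:both}
For every $F$, every prior and every target,
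\[
D_U\le\tfrac52D_S\qquad\text{and}\qquad
D_U\le D_S+(2+\sqrt2)\sqrt{D_0D_S}+3D_0.
\]
The first bound is achieved by the policy $\pi_\eta$ tuned to the target.
\end{theorem}
\begin{IEEEproof}
The first bound follows exactly as in Theorem~\ref{thm:two}, now using (\ref{eq:lower}) and Lemma~\ref{lem:fivehalves}.

For the second, let $\pi\in\Pi_S$ be feasible, with stopping stage $\sigma$. Lemma~\ref{lem:identity} gives $\Phi_m'\ge\mb(1-\xi)-h\xi$ and $\int_0^\infty\xi\le1+1/h$. By Lemma~\ref{lem:levels} and (\ref{eq:payoff}),
\begin{align*}
V_n(\pi_{\eta,h},1)&\ge-(h+2)+\sum_{k<n}\E[(a_k-1-1/h)^+]\\
&\ge-(h+2)+\E_n[\eta(R_\pi-R_1)-(1+1/h)(\sigma-1)].
\end{align*}
Convert to the original units, average over $n$, and apply Lemma~\ref{lem:calibrate}. We obtain $D_U\le(h+2)D_0+(1+1/h)\Lambda_\pi$. With $z$ as in Lemma~\ref{lem:count}, choose $h=1+z/\sqrt2$, so that $\Lambda_\pi\le h^2D_0$. Then
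\[
D_U\le D_0\Big(2+2h+z+\frac{z^2}2\Big)=\E[D_\pi]+(1+\sqrt2)zD_0+3D_0.
\]
Finally, $zD_0\le\sqrt{2D_0\E[D_\pi]}$. Take the infimum over $\pi$.
\end{IEEEproof}

Thus $D_U/D_S\to1$ as $D_S/D_0\to\infty$, uniformly over all instances. The examples in Theorem~\ref{thm:schedule} show that the order $\sqrt{D_0D_S}$ of the excess delay cannot be reduced.

\section{Fixed Thresholds and End-to-End Performance}
\label{sec:more}
\subsection{Fixed Thresholds}
An $\alpha$-threshold policy forwards to the first relay with reward at least $\alpha$. If there is none, it forwards to the best relay at time $T$. Such policies perform well in the examples of \cite{NK11}, but they cannot replace $\pi_\eta$ in Theorem~\ref{thm:two}.

\begin{proposition}
Let the rewards be uniform on $[0,1]$. For every $C$ there are a prior and a target such that each feasible $\alpha$-threshold policy has expected delay greater than $CD_C$.
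\end{proposition}
\begin{IEEEproof}
Take $T=1$ and $n>6$. Let $N=n$ with probability $1/n$, and $N=n^3$ otherwise. Let $\gamma=1-2/n$. An informed source can stop at stage $1$ in the first case and at stage $n$ in the second. This gives $\E[1-R_\pi]\le\frac1{2n}+\frac1{n+1}\le\frac2n$, so $D_C\le\frac1{n(n+1)}+\frac n{n^3+1}\le\frac2{n^2}$.

A threshold $\alpha\le1-6/n$ is infeasible, since the case $N=n^3$ alone contributes at least $(1-\frac1n)(1-e^{-6n^2})\frac3n>\frac2n$ to $\E[1-R_\pi]$. With a larger threshold, the source waits until $T$ with probability at least $\frac1n(1-\frac6n)^n$. The ratio of the delays is then at least $\frac n2(1-\frac6n)^n$, which is unbounded.
\end{IEEEproof}

\subsection{End-to-End Performance}
Suppose that the packet moves on a finite set of locations, until it reaches the sink or has made a given finite number of hops. On each arrival at a location $x$, a fresh local problem is drawn, independently of the past. The prior on $N$ may depend on $x$. The relay locations are iid with a known distribution depending on $x$, are independent of the schedule, and are revealed on waking up. A hop from $x$ to $x'$ earns a real reward $r(x,x')$. Let $D_U^{e}(\gamma)$ and $D_C^{e}(\gamma)$ be the least expected total delays subject to an expected total reward of at least $\gamma$. For $D_C^e$, each node learns its $N$ when the packet arrives.

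\begin{corollary}
In this model, $D_U^e(\gamma)\le2D_C^e(\gamma)$ for every $\gamma$ below the largest attainable expected total reward.
\end{corollary}
\begin{IEEEproof}
The largest attainable reward is the same in both cases, since a node can always wait until $T$. Policies can be mixed, so $D_U^e$ is convex and nondecreasing. Let $\eta\ge0$ be a subgradient at $\gamma$. With $i$ hops left at $x$, let $v_i^U(x)$ be the uninformed optimum of $\E[\eta\cdot\text{reward}-\text{delay}]$. Let $v_i^C(x)$ be the informed optimum of $\E[\eta\cdot\text{reward}-2\cdot\text{delay}]$. Both vanish at the sink and for $i=0$.

Suppose that $v_{i-1}^U\ge v_{i-1}^C$. Give a relay at $x'$ the local reward $\eta r(x,x')+v_{i-1}^C(x')$, shifted by a constant to make it nonnegative. Any further information in the relay's location can be simulated from the random seed. Then (\ref{eq:main}), with multiplier $1$, gives $v_i^U(x)\ge v_i^C(x)$. At the initial state we conclude that
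\[
\eta\gamma-D_U^e(\gamma)\ge v^U\ge v^C\ge\eta\gamma-2D_C^e(\gamma).
\]
\end{IEEEproof}

\section{Conclusion}
We have bounded the value of information about the relays in the model of \cite{NK11}, comparing expected delays at equal expected reward. Learning the number of relays saves a factor of at most $2$. Learning their wake-up instants as well saves a further factor of at most $1+1/\sqrt2$. Both constants are sharp, and the first is achieved by the rule (\ref{eq:rule}).

Two constants remain undetermined. The worst-case value of $D_U/D_S$ lies in $[2,5/2]$. Also, our extremal example for the factor $2$ has very few relays, and we do not know the best constant for priors supported on large values of $N$.

\appendices
\section{Proofs of Lemmas in Section~\ref{sec:unknown}}
\label{app:unknown}
All probabilities in this appendix are conditional on $N=n$.

\subsection{The First Crossing}
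Fix $y>0$ and put $t_j=(j+h-1)y$. Let $\nu$ be the first $j\le n$ with $W_j>t_j$, and let $\nu=L$ if there is none. Then $\{M_k\le y\}=\{\nu>k\}$. For $j\le n$, the event $\{\nu=j\}$ says that $j-1$ of the points satisfy $W_i\le t_i$ for $i<j$, and that the other $L-j$ points exceed $t_j$. Hence
\begin{equation}
\label{eq:q}
q_j(y):=\Prb(\nu=j)=c_j\,y^{j-1}\big((1-t_j/L)^+\big)^{L-j},\qquad \xi=\sum_{j=1}^nq_j,
\end{equation}
where $c_j$ does not depend on $y$.

Given $\nu=j$, the last $L-j$ points are iid uniform on $(t_j,L)$. Each of $W_j-t_j,U_{j+1},\dots,U_L$ therefore has conditional mean
\[
u_j=\frac{L-t_j}{L-j+1}.
\]
It follows that $\E_n[U_{k+1};\nu>k]=1-\sum_{j\le k}q_ju_j$. Summing over $k$ gives
\begin{equation}
\label{eq:explicit}
\Phi_m(y)=\mb y-m-\sum_{j=1}^m q_j(y)\big[(\mb-j+1)y-(m-j+1)u_j\big].
\end{equation}

For $h=1$ we need the constants $c_j$. There are $(i+1)^{i-1}$ sequences of $i$ positive integers whose $l$th smallest entry is at most $l$ for every $l$; these are the parking functions \cite{KW}. Dividing space into cubes of side $y$, we see that the points of $(0,\infty)^i$ whose $l$th smallest coordinate is at most $ly$ for every $l$ form a set of volume $(i+1)^{i-1}y^i$. Thus, for $h=1$,
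\begin{equation}
\label{eq:parking}
c_j=\binom n{j-1}\frac{j^{j-2}}{L^{j-1}},\qquad\text{and}\qquad
1-\xi(y)=\frac{y^n}{L}\quad\text{for }y\le L/n.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:identity}}
\label{app:identity}
By definition, $\Phi_m(y)=y\,\E_n[\min\{\nu-1,\mb\}]-\E_n[W_{\min\{\nu,m+1\}}]+1$. Given $\nu=j\le m$, the variables $W_j-t_j$ and $U_{m+1}$ have the same mean. On $\{\nu>m\}$ we write $W_{m+1}=W_m+U_{m+1}$. Therefore
\[
\E_n[W_{\min\{\nu,m+1\}}]=\E_n[t_\nu;\nu\le m]+\E_n[W_m;\nu>m]+\E_n[U_{m+1}].
\]
The last term equals $1$, and $(\nu-1)y-t_\nu=-hy$. We obtain
\[
\Phi_m(y)+hy=\E_n[(\mb+h)y-W_m;\,M_m\le y].
\]
The event $\{M_m\le y\}$ grows with $y$. On it, $W_m\le(m+h-1)y\le(\mb+h)y$, so the integrand is nonnegative. Increasing $y$ by $\delta>0$ thus increases the right side by at least $\delta(\mb+h)\Prb(M_m\le y)$. This proves the first part.

For $y\ge1$ we have $t_j\ge j$. Wherever $q_j>0$, (\ref{eq:q}) then gives
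\[
\frac{q_j'}{q_j}=\frac{j-1}{y}-(j+h-1)\frac{L-j}{L-t_j}\le-h.
\]
Integrating and summing over $j$ proves the second part.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:slopes}}
\label{app:slopes}
Here $t_j=jy$. We first show that
\begin{equation}
\label{eq:high}
\Phi_m'(y)\ge\mb-m(2-y)^+\xi(y)
\end{equation}
holds if $m<n$ and $y\ge1$, and also if $m=n$ and $y\ge y_0$.

For $jy<L$, differentiating (\ref{eq:q}) gives
\[
(yq_j)'=-q_j\frac{jL(y-1)}{L-jy},\qquad
(q_ju_j)'=-q_j\frac{L\,[1+j(y-1)]}{y(L-j+1)}.
\]
Substituting into (\ref{eq:explicit}), we get
\begin{equation}
\label{eq:derivative}
\Phi_m'(y)=\mb-\sum_{j\le m,\ jy<L}q_j\,\frac{w_j}{y}\big[1-j(y-1)(\kappa_jy-1)\big],
\end{equation}
where
\[
w_j=\frac{L(m-j+1)}{L-j+1},\qquad
\kappa_j=\frac{\mb-j+1}{m-j+1}\cdot\frac{L-j+1}{L-jy}.
\]
We have $0<w_j\le m$, since $m\le L$. If $m<n$ and $y\ge1$, then clearly $\kappa_j\ge1$. If $m=n$ and $y\ge y_0$, then $0<L-jy\le(n-j)L/n$. Using $L-j\le n$, we again get
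\[
\kappa_j\ge\frac nL\cdot\frac{L-j+1}{L-j}\ge1.
\]
In both cases the bracket in (\ref{eq:derivative}) is at most $1-(y-1)^2=y(2-y)$. This proves (\ref{eq:high}).

\emph{The range $y>y_0$:} Bernoulli's inequality gives $y_0^{n-1}\ge1+(n-1)/n$. So, by (\ref{eq:parking}), $\xi(y_0)=1-y_0^{n-1}/n\le c^2$. Lemma~\ref{lem:identity} then gives $\xi(y)\le c^2e^{y_0-y}$. Since $mc\le\mb$, (\ref{eq:high}) and (\ref{eq:chiprime}) yield $\Phi_m'\ge\mb\chi'$, as required.

\emph{The range $y<y_0$:} Write $v=y/y_0$. By (\ref{eq:chiprime}) we must show that
\begin{equation}
\label{eq:low}
\Phi_m'(y)+1\ge(1+\mb/n)\,v^n.
\end{equation}

If $m=n$, then Lemma~\ref{lem:identity} and (\ref{eq:parking}) give
\[
\Phi_n'+1\ge\frac{ny^n}{L}=y_0^{n-1}v^n\ge\Big(1+\frac{n-1}{n}\Big)v^n.
\]

If $m<n$ and $1\le y<y_0$, then (\ref{eq:high}) gives $\Phi_m'\ge m(1-\xi)=my^n/L\ge mv^n/n$. Since $v^n\le1$, (\ref{eq:low}) follows.

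Finally, let $m<n$ and $y<1$. By (\ref{eq:q}) and (\ref{eq:parking}), $q_j(y)\ge y^nq_j(1)$ and $q_j(1)=b_j/j$. Here $b_j=\Prb(X=j)$, where $X$ is binomial with parameters $L$ and $j/L$. The mean and the mode of $X$ are both $j$, so
\[
j+1=\E[2j+1-X]\le b_j\sum_{i=0}^{2j}(2j+1-i)=b_j(2j+1)(j+1).
\]
Thus $q_j(1)\ge\frac1{2j(j+1)}$. Lemma~\ref{lem:identity} now gives
\begin{align*}
\Phi_m'+1\ge(m+1)\Prb(\nu>m)
&\ge(m+1)y^n\Big(\frac1L+\sum_{j=m+1}^n\frac1{2j(j+1)}\Big)\\
&=\frac{y^n}{2}\Big(1+\frac{m+1}{L}\Big).
\end{align*}
This implies (\ref{eq:low}), because $y_0^n\ge2$ and $(m+1)/L\ge m/n$.
\hfill$\blacksquare$

\section{Proofs for Section~\ref{sec:schedule}}
\label{app:schedule}
\subsection{Sharpness in Theorem~\ref{thm:schedule}}
\label{app:tight}
Let $x=z/(1+z)$. Let $J$ be the almost surely unique maximizer of $jx-\Gamma_j$ over $j\ge0$, and let $J_H$ be the maximizer over $0\le j\le H$. Then $J_H\uparrow J$ as $H\to\infty$. The function $Z$ is convex, and $Z'(x)=J$ almost surely. Its difference quotients are monotone, so we may differentiate (\ref{eq:PK}) under the expectation. This gives
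\begin{equation}
\label{eq:argmax}
\E[J]=z+\frac{z^2}2,\qquad \E[\Gamma_J]=x\E[J]-\E[Z(x)]=\frac{z^2}2.
\end{equation}

Take $N=n>H$ and $T=L$, so that $D_0=1$. Let $\pi\in\Pi_S$ stop at the stage $\sigma=j+1$ for which $jx-(W_{j+1}-W_1)$ is largest among $0\le j\le H$. As $n\to\infty$ the first $H+1$ spacings converge in distribution to iid unit exponentials. Both $\sigma-1$ and $W_\sigma-W_1$ lie in $[0,H]$. Hence
\begin{equation}
\label{eq:limits}
\E[\sigma]\to1+\E[J_H],\qquad \E[W_\sigma]\to1+\E[\Gamma_{J_H}].
\end{equation}

Put $\epsilon=n^{-3}$ and $R_k=X_k+\epsilon^2X_k'$. Here $X_k$ is Bernoulli with mean $\epsilon$, $X_k'$ is uniform on $[0,1]$, and all these variables are independent. Let $\gamma=\E[R_\pi]$. For the stopping stage $\tau\le n$ of any policy, $\E[\sum_{k\le\tau}X_k]=\epsilon\E[\tau]$. Also $\E|B_\tau-\sum_{k\le\tau}X_k|\le\epsilon^2+\binom n2\epsilon^2\le n^2\epsilon^2$. Every feasible policy therefore has
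\begin{equation}
\label{eq:stages}
\E[\tau]\ge\E[\sigma]-2/n.
\end{equation}

If the policy is in $\Pi_C$, then $\E[W_\tau]=\sum_{k=0}^{n-1}\E[\mu_k;\tau>k]$. Fix $\delta\in(0,1)$. For $k<(1-\delta)n$, the event $\mu_k<1-\delta$ implies $W_k>k+\delta^2n$. By Hoeffding's inequality for the number of points in $(0,k+\delta^2n]$, this has probability at most $e^{-2\delta^4n}$. Since $\Prb(\tau>k)$ is nonincreasing in $k$,
\[
\E[W_\tau]\ge(1-\delta)\sum_{0\le k<(1-\delta)n}\Prb(\tau>k)-ne^{-2\delta^4n}
\ge(1-\delta)^2\E[\tau]-ne^{-2\delta^4n}.
\]
Combine this with (\ref{eq:argmax})--(\ref{eq:stages}). Let $H\to\infty$ and $\delta\to0$, with $n$ growing sufficiently fast. Along this sequence $\limsup D_S\le1+z^2/2$ and $\liminf D_C\ge1+z+z^2/2$. The upper bound $D_C\le D_S+\sqrt{2(D_S-1)}$, already proved, forces both sequences to converge to these values.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:fivehalves}}
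\label{app:fivehalves}
Take the $\Gamma_j$ independent of the rewards. Conditioning on the rewards in (\ref{eq:payoff}) and using (\ref{eq:jensen}), we get
\[
V_n(\pi,\tfrac52)\le-\tfrac52+\E\Big[\max_{0\le j<n}\Big\{\sum_{k\le j}a_k-\tfrac52\Gamma_j\Big\}\Big].
\]
Let $S=\inf_{j\ge1}\Gamma_j/j$. Since $\{S<x\}=\{Z(x)>0\}$, (\ref{eq:PK}) shows that $S$ is uniform on $[0,1]$. Put $y_1=2/\sqrt3$ and $Y=\max\{y_1,\frac52S\}$. For either value of the maximum, $jY-\frac52\Gamma_j\le\frac52Z(2y_1/5)$. Hence, for $0\le j<n$,
\[
\sum_{k\le j}a_k-\tfrac52\Gamma_j\le\sum_{k<n}(a_k-Y)^++\tfrac52Z(2y_1/5).
\]
The last term has mean $y_1^2/(5-2y_1)<\frac12$. It remains to show that $\chi\ge\psi$, where
\[
\psi(y):=\E[(y-Y)^+]=\int_{y_1}^{\max\{y,y_1\}}\min\{1,2t/5\}\,dt.
\]
This is clear for $y\le y_1$. For $y>2$ we have $\chi'=1\ge\psi'$. So it suffices to consider $y=1+s\in[y_1,2]$, where $\psi(y)=(s^2+2s-\frac13)/5$.

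We claim that $\chi(1+s)\ge s(1-e^{-s})$. If $y\ge y_0$, this follows from (\ref{eq:chi}) and $ce^{1/n}\le1$. If $y<y_0$, then $s<1/n$, and Bernoulli's inequality gives $(y/y_0)^L\ge ns$. Hence $\chi(y)\ge s/n\ge s^2\ge s(1-e^{-s})$.

The inequality $s(1-e^{-s})\ge(s^2+2s-\frac13)/5$ is equivalent to
\[
5e^{-s}\le3-s+\frac1{3s}.
\]
For $0<s\le0.4$, we have $5e^{-s}\le5-5s+\frac52s^2\le5-4s$, and it suffices to note that $3s+\frac1{3s}\ge2$. For $0.4\le s\le1$, we have $5e^{-s}\le4.36-2.5s$, by convexity and the endpoint values $5e^{-0.4}<3.36$ and $5/e<1.86$. It then suffices to note that $1.5s+\frac1{3s}\ge\sqrt2>1.36$.
\hfill$\blacksquare$

\end{document}
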